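# ALGEBRAIC DEGREE OF THE LIMITING SPECTRUM OF KERNEL MATRICES IN HYPERCOMPLEX AND MATRIX VALUED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limiting spectrum of an inner product kernel matrix is described by a cubic equation for real data and by a quartic equation for complex data. This paper determines how the smallest possible degree of that equation grows when the number system is enlarged further. The observations are independent standard Gaussian, their number is proportional to their dimension, and the kernel is fixed, Hermitian and polynomially bounded. For real, complex, quaternion and octonion data and kernels, the largest degrees are exactly 3, 4, 6 and 66, where octonion matrices act by left multiplication. For complex $p\times s$ observations and $s\times s$ matrix valued kernels, the largest degree among kernels with no linear component is an explicit determinant, with values $2,8,80,1920,\dots$, which lies within a factor $2^s$ of $(\pi/2)^{s^2}$. Among all kernels it is $s^{(1+o(1))s^2}$ as $s\to\infty$.

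**Index Terms**— Kernel matrices, limiting spectrum, algebraic degree, octonions, matrix Dyson equation.

## 1. INTRODUCTION

Many learning algorithms access the data only through a kernel matrix, so their analysis requires a usable description of its spectrum. When the number of observations $n$ and their dimension $p$ are comparable, such a description was first obtained in [1], under a scaling that makes the kernel essentially linear. Cheng and Singer [2] treated the fully non-linear model

$$K_{ij}=\frac1{\sqrt p}\,k\!\left(\frac{\mathbf x_i^H\mathbf x_j}{\sqrt p}\right)\delta_{i\ne j}\tag{1}$$

for real Gaussian observations, and showed that the Stieltjes transform of the limiting spectrum solves a cubic equation. The equation remains cubic for other isotropic real data with independent coordinates [3], and when $n$ grows like a power of $p$ [4, 5]. It describes the free convolution of a semicircle law with one Marchenko–Pastur law [6].

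Mestre, Pereira and Gregoratti [7] found that the degree depends on the number system. For complex observations and $n/p\to\gamma$, they obtained the quartic equation

$$\frac{-1}{m}=z+\gamma\omega m+\frac{\gamma\alpha^2m}{1+\gamma\alpha m}+\frac{\gamma\tilde\alpha^2m}{1+\gamma\tilde\alpha m},\tag{2}$$

where $\alpha,\tilde\alpha,\omega$ depend on the kernel. The density can therefore still be found by rooting one small polynomial.

We ask how far this procedure extends. One direction leads to quaternions and octonions. Another leads to matrix valued observations, such as the channels of users with $s$ antennas, for which inner products and kernel values are $s\times s$ blocks.

Random block matrices related to kernel methods were studied in [8], and octonion Wishart matrices of sizes two and three in [9]. The matrix equation that governs block semicircle laws was analyzed in [10]. Stieltjes transforms of this general type are known to be algebraic [11, 12]. To our knowledge, their degree in the present models has not been determined, nor has the degree of a generic block semicircle law.

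The real and complex cases suggest that the degree is two plus the real dimension of the number system. This is correct for quaternions, but for octonions the answer is 66 rather than 10. For matrix valued observations we prove lower bounds that are exponential, and then superexponential, in $s^2$. The first is exact and the second has the sharp exponent.

## 2. PROBLEM STATEMENT AND DEFINITIONS

We consider (1) in two settings.

In the *hypercomplex model*, $\mathbb A$ is one of $\mathbb R,\mathbb C,\mathbb H,\mathbb O$. It has real dimension $\beta\in\{1,2,4,8\}$, standard basis $e_0=1,e_1,\dots,e_{\beta-1}$ and conjugation $a\mapsto a^*$. The observations lie in $\mathbb A^p$, their inner product is $\mathbf x_i^H\mathbf x_j=\sum_l x_{il}^*x_{jl}$, and $k$ maps $\mathbb A$ to $\mathbb A$. The spectrum of $\mathbf K$ is that of the real $\beta n\times\beta n$ matrix with blocks $L_{K_{ij}}$, where $L_a$ is left multiplication by $a$. For $\beta\le4$ this gives the usual eigenvalue distribution. For $\beta=8$ it is the real eigenvalue problem of [13].

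In the *matrix model*, the observations lie in $\mathbb C^{p\times s}$, the kernel maps $\mathbb C^{s\times s}$ to itself, and $\mathbf K$ has size $ns\times ns$. The case $s=1$ is the model of [7].

We write $\zeta$ for a standard Gaussian argument of $k$. In the first model its real coordinates are independent $\mathcal N(0,1/\beta)$. In the second its entries are independent $\mathcal{CN}(0,1)$.

### 2.1. Algebraic degree

Let $\xi$ be a probability measure with Stieltjes transform $m(z)=\int(t-z)^{-1}d\xi(t)$. We denote by $\deg\xi$ the smallest degree in $m$ of a nonzero polynomial $Q$ such that $Q(z,m(z))=0$ on $\mathbb C^+$. Equivalently,

$$\deg\xi=[\mathbb C(z,m):\mathbb C(z)].$$

A lower bound on $\deg\xi$ thus applies to every polynomial equation for $m$, however it is derived.

## 3. MAIN RESULTS

We use the following assumptions.

**(As1)** The observations are independent and have independent entries. These are distributed as $\zeta$ in the hypercomplex model and as $\mathcal{CN}(0,1)$ in the matrix model.

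**(As2)** The kernel is a fixed, polynomially bounded Borel function. It satisfies $k(a^*)=k(a)^*$ in the hypercomplex model and $k(Z^H)=k(Z)^H$ in the matrix model.

**(As3)** We have $n\to\infty$ and $n/p\to\gamma\in(0,\infty)$, with $\beta$ or $s$ fixed.

In the hypercomplex model, define the linear component of $k$ and the remaining variance by

$$Tu=\beta\,\mathbb E[\langle u,\zeta\rangle k(\zeta)],\qquad \omega=\mathbb E|k(\zeta)-\mathbb Ek(\zeta)-T\zeta|^2 .$$

The real linear map $T$ commutes with conjugation. Hence $T1=t_0$ is real, and $Tu_c=t_cv_c$ for $1\le c<\beta$. Here the $t_c$ are real, and $(u_c)$, $(v_c)$ are orthonormal bases of the imaginary part of $\mathbb A$, chosen with the same orientation.

Let $\mathcal E=\{\pm1\}^{\beta-1}$ for $\beta\le2$. For $\beta\ge4$, let $\mathcal E$ consist of the vectors in $\{\pm1\}^{\beta-1}$ whose entries have product $1$. Thus $|\mathcal E|=1,2,4,64$ in the four cases. For $\epsilon\in\mathcal E$, put

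$$\alpha_\epsilon=\frac1\beta\Big(t_0+\sum_{c=1}^{\beta-1}\epsilon_ct_c\Big).$$

**Theorem 1.** *Assume (As1)–(As3) in the hypercomplex model. Almost surely, the eigenvalue distribution of $\mathbf K$ converges weakly to a compactly supported law $\xi$ whose Stieltjes transform satisfies*

$$\frac{-1}{m}=z+\gamma\omega m+\frac{\beta}{|\mathcal E|}\sum_{\epsilon\in\mathcal E}\frac{\gamma\alpha_\epsilon^2m}{1+\gamma\alpha_\epsilon m}.\tag{3}$$

*If the $\alpha_\epsilon$ take $\nu$ distinct nonzero values, then $\deg\xi=1+\nu+\delta_{\omega>0}$. For every $\gamma$, the maximum of $\deg\xi$ over all kernels is*

$$3,\quad 4,\quad 6,\quad 66\qquad\text{for }\ \mathbb A=\mathbb R,\ \mathbb C,\ \mathbb H,\ \mathbb O .$$

*For fixed $\gamma$ and $T$, and all but finitely many $\omega>0$, the minimal polynomial of $m$ has the full symmetric group as its Galois group over $\mathbb C(z)$.*

*Proof.* See Parts A and B of the supplementary material. □

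In particular, the complex numbers are the last of the four systems for which $m$ can always be written in radicals.

In the matrix model, the coefficients $\alpha,\tilde\alpha$ become Hermitian $s^2\times s^2$ matrices $A,\tilde A$, with $s\times s$ blocks

$$A_{ab}=\mathbb E[\zeta_{ab}k(\zeta)],\qquad \tilde A_{ab}=\mathbb E[\zeta_{ab}^*k(\zeta)].$$

Both vanish when $k$ is even. Our lower bounds are attained by the polynomial kernels

$$k(Z)=\sum_{a,b}\big(Z_{ab}\tilde A_{ab}+Z^*_{ab}A_{ab}\big)+\sum_{j=1}^{s^2}\phi_j(\|Z\|_F^2)\,B_j .\tag{4}$$

Here the $B_j$ are Hermitian $s\times s$ matrices, and $\phi_j$ is the orthonormal polynomial of degree $j$ for the law of $\|\zeta\|_F^2$.

**Theorem 2.** *Assume (As1)–(As3) in the matrix model, with $s\ge2$. Almost surely, the eigenvalue distribution of $\mathbf K$ converges weakly to a compactly supported law $\xi$. If $A=\tilde A=0$, then*

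$$\deg\xi\le D_s:=\det\left[\big(1+(-1)^{a+b}\big)\binom{a+b}{a}\right]_{a,b=0}^{s-1}.$$

*Equality holds for the kernel (4) with $A=\tilde A=0$ and Lebesgue almost every $(B_j)$. Moreover,*

$$(\pi/2)^{s^2}\le D_s\le2^s(\pi/2)^{s^2}.$$

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds in the matrix model under (As1)–(As3), for all $s\ge2$ and all $\gamma$. Every kernel satisfies*

$$\deg\xi\le(Cs)^{s^2}.$$

*For almost every Hermitian pair $(A,\tilde A)$, and then almost every $(B_j)$, the kernel (4) satisfies*

$$\deg\xi\ge\Big(\frac{cs}{\log s}\Big)^{s^2}.$$

*Proof of Theorems 2 and 3.* See Parts C, D and E of the supplementary material. □

By comparison, a direct sum of $s$ matrices of the type studied in [7] has a limit of degree at most $4^s$.

### 3.1. Recovering the real and complex results

For $\beta=1$, equation (3) is the cubic of [2]. For $\beta=2$, the two coefficients are

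$$\frac{t_0+t_1}2=\mathbb E[\zeta^*k(\zeta)]=\tilde\alpha,\qquad \frac{t_0-t_1}2=\mathbb E[\zeta k(\zeta)]=\alpha ,$$

so (3) becomes (2). The quartic cannot be replaced by an equation of lower degree exactly when $\omega>0$ and $\alpha,\tilde\alpha$ are distinct and nonzero. A real valued kernel obeying (As2) has $t_1=0$, so its limit has degree at most three.

## 4. APPLICATION TO SPECIFIC KERNEL FUNCTIONS

### 4.1. Weighted sign function

Take $k(\sum_ca_ce_c)=\sum_c2^c\operatorname{sign}(a_c)e_c$. Then

$$t_c=2^c\sqrt{2\beta/\pi},\qquad \omega=(1-2/\pi)\sum_c4^c>0 .$$

The integers $1+\sum_{c\ge1}\epsilon_c2^c$ are odd and pairwise distinct. Hence $\nu=|\mathcal E|$, and this bounded kernel attains the degrees 3, 4, 6 and 66.

### 4.2. Linear function

For $k(a)=a$, the matrix $\mathbf K$ is a Wishart matrix with its diagonal removed, and every $t_c$ equals 1. If $\beta\le4$, only one $\alpha_\epsilon$ is nonzero, which gives the shifted Marchenko–Pastur law.

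If $\beta=8$, the values $1,\frac12,0,-\frac12$ occur $1,21,35,7$ times. Therefore

$$\frac{-1}m=z+\frac{\gamma m}8\left(\frac1{1+\gamma m}+\frac{21}{4+2\gamma m}+\frac7{4-2\gamma m}\right).\tag{5}$$

Thus the Marchenko–Pastur law itself fails for octonion data. The third moment of (5) is $11\gamma^2/32$ instead of $\gamma^2$.

### 4.3. Radial functions

In [7], radial kernels give a semicircle law, which has degree $D_1=2$. The kernel (4) with $A=\tilde A=0$ is also radial. For $s=2,3,4,5$ and almost every $(B_j)$, its limit has degree $8$, $80$, $1920$ and $114432$.

## 5. ANALYTICAL VALIDATION

Two of these values can be checked by hand, independently of the proofs.

First, the third moment of (5) should be $\gamma^2$ times the mean of $\frac18\operatorname{tr}(L_{x^*y}L_{y^*w}L_{w^*x})$ over independent Gaussian octonions. This expression is quadratic in each variable, so we may average over basis elements instead. It equals 0 when $x,y,w$ are distinct and 1 otherwise. Its mean is $1-8\cdot7\cdot6/8^3=11/32$.

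Second, take $s=2$ and $A=\tilde A=0$. The matrix equation (6) below reads $M^{-1}+zI+\gamma\eta(M)=0$ for a linear map $\eta$. The adjugate $J$ is linear in size two, and $M^{-1}=\lambda J(M)$ with $\lambda=1/\det M$. Hence $M=-z(\lambda J+\gamma\eta)^{-1}(I)$. The condition $\lambda\det M=1$ becomes $\det(\lambda J+\gamma\eta)^2=z^2\lambda Q(\lambda)$ with $\deg Q\le6$. This equation has degree $8=D_2$ in $\lambda$.

## 6. CONCLUSIONS

For standard Gaussian data in the proportional regime, the scalar equation of [2, 7] extends to all four normed division algebras, with sharp degrees 3, 4, 6 and 66. For $s\times s$ matrix valued kernels the limit is still algebraic, but its largest degree is $s^{(1+o(1))s^2}$. No extension of [7] to all such kernels can therefore rest on a polynomial whose degree grows polynomially, or even exponentially, in $s$. The exact maximum in Theorem 3 is not determined here.

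## SUPPLEMENTARY MATERIAL

### A. A block version of the limit law

Both models are instances of the following one. Let $y_1,\dots,y_n\in\mathbb R^{p\times r}$ have independent $\mathcal N(0,1)$ entries, and put $Z(y,y')=y^Ty'/\sqrt p$. Let $\kappa:\mathbb R^{r\times r}\to\mathbb C^{s\times s}$ be Borel and polynomially bounded, with $\kappa(Z^T)=\kappa(Z)^H$. Let $\mathbf K$ have blocks $p^{-1/2}\kappa(Z(y_i,y_j))\delta_{i\ne j}$.

For a standard Gaussian $G\in\mathbb R^{r\times r}$, set

$$\Lambda_{ab}=\mathbb E[G_{ab}\kappa(G)],\qquad \kappa^\perp=\kappa(G)-\mathbb E\kappa(G)-\sum_{a,b}G_{ab}\Lambda_{ab},\qquad \eta(M)=\mathbb E[\kappa^\perp M(\kappa^{\perp})^H].$$

The block matrix $\Lambda=(\Lambda_{ab})$ is Hermitian. Write $\hat M=I\otimes M$, let $\operatorname{Tr}_1$ be the sum of the diagonal $s\times s$ blocks, and define

$$\Psi_\Lambda(M)=\operatorname{Tr}_1\big[\Lambda-(I+\gamma\Lambda\hat M)^{-1}\Lambda\big].$$

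This function is additive over direct sums of block matrices. It is unchanged when $\Lambda$ is conjugated by $W\otimes I_s$.

**Proposition 1.** *Under (As3), with $r,s$ fixed, the eigenvalue distribution of $\mathbf K$ converges weakly, almost surely, to a compactly supported law. For large $|z|$ its Stieltjes transform is $s^{-1}\operatorname{tr}M(z)$, where $M(z)$ is the only solution of*

$$-M^{-1}=zI+\gamma\eta(M)+\Psi_\Lambda(M)\tag{6}$$

*that is holomorphic and vanishes at infinity.*

*Proof.* Write (6) as $M=-z^{-1}\big(I+[\gamma\eta(M)+\Psi_\Lambda(M)]M\big)$. This has a unique formal power series solution in $1/z$. By the implicit function theorem, the series converges for large $|z|$, locally uniformly in $(\Lambda,\eta)$. This also holds for arbitrary complex parameters.

We may assume $\mathbb E\kappa(G)=0$, because the mean contributes a matrix of bounded rank plus one of vanishing norm. In Steps 1–3, $\kappa$ is a polynomial. All polynomials there have degree bounded in $p$, so their $L^q$ norms for fixed $q\ge2$ are comparable by Gaussian hypercontractivity.

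*Step 1: multilinear replacement.* We use a device from [5, 6]. For $w=((a_1,b_1),\dots,(a_d,b_d))$, put

$$U_w(y,y')=p^{-d/2}\sum_{l_1,\dots,l_d\text{ distinct}}\ \prod_t y_{l_ta_t}\,y'_{l_tb_t}.$$

Expand $Z_{ab}U_w$. In the terms where the new index equals $l_t$, replace the factor carrying that index by its mean. The error is $p^{-(d+1)/2}$ times a sum of $O(p^d)$ terms, each orthogonal to all but at most $d!$ of them. Hence

$$Z_{ab}U_w=U_{w\cup(a,b)}+\sum_{t:(a_t,b_t)=(a,b)}U_{w\setminus t}+O_{L^2}(p^{-1/2}).$$

This is the recursion of the monic multivariate Hermite polynomials $H_w$. By induction, $\|U_w-H_w(Z)\|_2\to0$. By the Hoffman–Wielandt inequality, we may replace each $H_w$ by $U_w$ in the expansion of $\kappa$. The matrix stays Hermitian.

Let $\|f\|_{\rm op}$ be the norm of the integral operator with kernel $f(y,y')$ on Gaussian $L^2$, and put

$$[f]=\max\big(\|f\|_2,\ \sqrt p\,\|f\|_{\rm op}\big).$$

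For a fixed relative order of $l_1,\dots,l_d$, the monomials in $y$ that occur in $U_w$ are orthonormal, and so are those in $y'$. Thus $\|U_w\|_{\rm op}\le d!\,p^{-d/2}$. Each scalar entry of the kernel therefore has the form

$$f=\sum_{a,b}F_{ab}Z_{ab}+f_2,\qquad [f]=O(1),\qquad\|f_2\|_{\rm op}=O(1/p).\tag{7}$$

*Step 2: a bound for graphs.* Take a connected directed multigraph without loops, with $v$ vertices and $e$ edges, in which each in-degree equals the out-degree. Attach an independent observation and a polynomial $\varphi_i$ to each vertex, and a polynomial $f_j$ of the two endpoints to each edge. We claim that

$$\Big|p^{\,v-1-e/2}\,\mathbb E\prod_i\varphi_i\prod_jf_j\Big|\le C\prod_i\|\varphi_i\|_2\prod_j[f_j].\tag{8}$$

This is clear for $v=1$. If all degrees are at least four, then $e\ge2v$, and Hölder's inequality gives (8) with an extra factor $1/p$.

Otherwise some vertex $y$, with weight $\varphi$, has exactly one incoming edge $f(y',y)$ and one outgoing edge $g(y,y'')$. We integrate it out.

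- If $y'$ and $y''$ are different vertices, merge the two edges into $h=\sqrt p\,\mathbb E_y[f\varphi g]$. Multiplication by $\varphi$ has norm at most $C\|\varphi\|_2$ on the range of $g$. Bounding the operator and Hilbert–Schmidt norms of the composition gives $[h]\le C[f]\|\varphi\|_2[g]$.
- If they are the same vertex, delete both edges and multiply its weight by $\mathbb E_y[f\varphi g]$. This factor has $L^2$ norm at most $C[f]\|\varphi\|_2[g]$.

Neither operation changes the left side of (8), so the claim follows by induction.

*Step 3: the moments.* Expand the block $\mathbb E(\mathbf K^\ell)_{11}$ into scalar entries and into closed walks, taken up to relabeling of the observations. A walk with $v$ vertices contributes $\gamma^{v-1}+o(1)$ times the normalized expectation in (8), with all $\varphi_i=1$.

Apply the reduction of Step 2. By (7), merging two edges gives the linear kernel whose coefficient matrix is the product of theirs, with an error $O(p^{-1/2})$ in the norm $[\cdot]$. Deleting two edges gives a weight that tends in $L^2$ to the constant $\mathbb E[\mathsf f(G)\mathsf g(G^T)]$, where $\mathsf f,\mathsf g$ are the corresponding polynomials in $Z$. Indeed, given $y'$, the matrix $Z(y',y)$ is Gaussian with covariance tending to the identity. By (8), all these errors can be discarded.

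A walk can therefore contribute only if its graph reduces to one vertex. Such a graph is a cactus, meaning that it consists of directed cycles glued at vertices in a tree-like way; compare [14]. Its limit is a product over the cycles. A cycle of length two gives $\mathbb E[\mathsf f(G)\mathsf g(G^T)]$, and a longer cycle gives the trace of the product of its coefficient matrices.

A cactus walk is a sequence of excursions from the root. Each excursion follows a cycle and performs a cactus walk, possibly empty, at every other vertex of that cycle. Hence the formal series $g=\sum_\ell z^{-\ell-1}\lim\mathbb E(\mathbf K^\ell)_{11}$ satisfies

$$g^{-1}=zI-\gamma\eta(g)-\sum_{j\ge1}\gamma^j\operatorname{Tr}_1[(\Lambda\hat g)^j\Lambda].$$

This is (6) for $M=-g$. The limiting moments grow at most exponentially, so the expected eigenvalue distribution converges to the stated law.

*Step 4: general kernels.* The matrix $Z(y_1,y_2)$ has bounded moments of all orders. Conditioning on $y_1$ shows that it tends to $G$ in total variation. If $\kappa_D$ is the Hermite truncation of $\kappa$ at degree $D$, it follows that

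$$\lim_n n^{-1}\mathbb E\|\mathbf K-\mathbf K_D\|_F^2=\gamma\,\mathbb E\|\kappa(G)-\kappa_D(G)\|_F^2 .$$

The right side vanishes as $D\to\infty$, while $\Lambda_D=\Lambda$ and $\eta_D\to\eta$. This extends the convergence in expectation to $\kappa$.

Finally, changing one observation changes $\mathbf K$ by a matrix of rank at most $2s$. Interlacing, McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence. □

### B. Proof of Theorem 1

We use the following identities, valid in all four algebras [15]:

$$L_a^T=L_{a^*},\qquad L_aL_a^T=|a|^2I,\qquad\langle ab,u\rangle=\langle a,ub^*\rangle .$$

They imply that left multiplications by orthonormal imaginary elements anticommute and square to $-I$.

Apply Proposition 1 with $r=s=\beta$ and

$$\kappa(Z)=L_{k(\pi(Z))},\qquad \pi(Z)=\beta^{-1}\sum_{a,b}Z_{ab}\,e_a^*e_b .$$

The variable $\pi(G)$ has the law of $\zeta$, and $\mathbb E[G\mid\pi(G)]$ is linear in $\pi(G)$. Therefore

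$$\Lambda_{ab}=\beta^{-1}L_{T(e_a^*e_b)},\qquad\eta(I)=\omega I .$$

The numbers $\langle e_a^*e_b,u\rangle=\langle e_a^*,ue_b^*\rangle$ form the matrix of $L_u$ in the basis $(e_a^*)$. After an orthogonal change of basis in the first tensor factor, we obtain

$$\beta\Lambda=t_0I+\sum_{c=1}^{\beta-1}t_cP_c,\qquad P_c=L_{u_c}\otimes L_{v_c}.$$

The $P_c$ are commuting symmetric involutions. Their joint spectral projections are $\Pi_\epsilon=\prod_c(I+\epsilon_cP_c)/2$.

Suppose that $\beta\in\{4,8\}$. The full product $L_{u_1}\cdots L_{u_{\beta-1}}$ squares to $I$ and commutes with every $L_a$. Its eigenspaces are left ideals of a division algebra, so it equals $\pm I$. By continuity, the sign depends only on the orientation of the basis. Hence $P_1\cdots P_{\beta-1}=I$.

The product of the $L_{u_c}$ over any other nonempty index set $S$ is traceless, because it anticommutes with some $L_{u_c}$. Take $c\in S$ if $|S|$ is even, and $c\notin S$ if $|S|$ is odd. Expanding $\Pi_\epsilon$ now gives

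$$\operatorname{Tr}_1\Pi_\epsilon=\frac\beta{|\mathcal E|}\,\delta_{\epsilon\in\mathcal E}\,I .$$

This formula is trivial for $\beta=1$, and it holds for $\beta=2$ because $L_{u_1}$ is traceless. Consequently $M=mI$ turns (6) into (3). Uniqueness in Proposition 1 and analytic continuation prove (3).

Equation (3) reads $z=R(m)$ for a rational function $R$, so $\deg\xi$ is the degree of $R$. The poles of $R$ are simple. They lie at $0$, at the $\nu$ points $-1/(\gamma\alpha_\epsilon)$, and at infinity if $\omega>0$. This proves the formula for $\deg\xi$. Section 4.1 attains the maximum $|\mathcal E|+2$.

For the Galois group, write $R(m)=R_0(m)-\gamma\omega m$. A degenerate critical point of $R$ gives an inflectional tangent of slope $\gamma\omega$ to the graph of $R_0$. Two critical points with the same value give a bitangent of that slope. The graph is an irreducible complex plane curve other than a line, so it has finitely many such tangents. For every other $\omega>0$, all local monodromies of $R$ are transpositions. They generate a transitive group, which must be the full symmetric group. □

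### C. Reduction to the degree of a variety

In the matrix model, write $\mathbf x_i=y_i\Omega$ with $\Omega=2^{-1/2}[I_s,\ \mathrm iI_s]^T$. Apply Proposition 1 with $r=2s$ and $\kappa(Z)=k(\Omega^HZ\Omega)$. The matrix $\Omega^HG\Omega$ has the law of $\zeta$. The matrix $W=[\Omega^*,\Omega]$, where the star denotes entrywise conjugation, is unitary, and

$$\Lambda=(W\otimes I)(\tilde A\oplus A)(W\otimes I)^H .$$

Thus the limit $\xi$ exists, and (6) becomes

$$F(M)+zI+\gamma\eta(M)=0,\qquad F(M)=M^{-1}+\Psi_A(M)+\Psi_{\tilde A}(M).\tag{9}$$

Put $q=s^2$. Let $\mathcal U\subset\mathbb C^{q}$ be the set on which the three inverses in $F$ exist, and let

$$\Gamma=\{(M,F(M)):M\in\mathcal U\}\subset\mathbb C^{2q}.$$

This is a smooth irreducible variety of dimension $q$. Its degree $\deg\Gamma$ is the number of solutions of $q$ generic affine equations on $\Gamma$. It bounds the number of isolated solutions of any $q$ affine equations. Throughout, *generic* means outside a proper algebraic subset.

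**Lemma 1.** *Fix $s\ge2$, $\gamma$ and Hermitian $A,\tilde A$. Every kernel with these coefficients satisfies $\deg\xi\le\deg\Gamma$. For the kernel (4), equality holds for almost every $(B_j)$.*

*Proof.* Let $\mathcal C_\eta\subset\mathcal U\times\mathbb C$ be the set of solutions $(M,z)$ of (9). Since $M(z)\sim-I/z$, the Jacobian of (9) in $M$ is invertible at $M(z)$ for large $z$. This branch therefore lies on an irreducible curve whose points over a generic $z$ are nondegenerate solutions of (9). There are at most $\deg\Gamma$ of them, which proves the inequality.

Let $\mathcal S$ be the space of linear maps of $\mathbb C^{s\times s}$ that are symmetric for the form $\operatorname{tr}(MM')$, and let $\sigma=\dim\mathcal S$. The kernel (4) has $\eta(M)=\sum_jB_jMB_j$. The linear map that sends $B\otimes B'$ to $M\mapsto BMB'$ is injective. By dimension, it identifies the symmetric tensors with $\mathcal S$. The tensors $\sum_{j\le q}B_j\otimes B_j$ fill the positive semidefinite cone of a real form of that space, so they are Zariski dense. It therefore suffices to treat generic $\eta\in\mathcal S$.

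We use two facts about symmetric bilinear forms. If $M\ne0$, the value $\eta(M)$ can be prescribed freely. If $M,M'$ are linearly independent, the values $Y=\eta(M)$ and $Y'=\eta(M')$ can be prescribed subject only to $\operatorname{tr}(M'Y)=\operatorname{tr}(MY')$. These prescriptions have codimensions $q$ and $2q-1$ in $\mathcal S$.

*Step 1: for generic $(z,\eta)$, equation (9) has $\deg\Gamma$ solutions.* Fix $z$. In projective coordinates $[h:M:Y]$, we intersect the closure $\bar\Gamma$ with the linear space

$$Y+zhI+\gamma\eta(M)=0 .$$

Each point with $M\ne0$ imposes $q$ independent conditions on $\eta$. The boundary $\bar\Gamma\setminus\Gamma$ has dimension less than $q$, so a generic $\eta$ avoids all its points with $M\neq0$. By Sard's theorem, the intersection is also transverse on $\Gamma$.

The only point of the linear space with $M=0$ is the affine point $(0,-zI)$. It is not in $\bar\Gamma$, because

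$$F(M)=M^{-1}+O(1)\qquad\text{as }M\to0.\tag{10}$$

Bézout's theorem gives the count.

*Step 2: for generic $\eta$, the curve $\mathcal C_\eta$ is irreducible.* We use the standard fiber product criterion, as in [16]. The solutions $(M,z,\eta)$ form an affine bundle over $\mathcal U\times\mathbb C$. This space is smooth and irreducible of dimension $\sigma+1$, and it dominates $\mathcal S$. Thus the generic $\mathcal C_\eta$ is a smooth curve.

Let $\mathcal Y$ be the set of $(M,z,M',z',\eta)$ with both pairs in $\mathcal C_\eta$. If the generic $\mathcal C_\eta$ were reducible, $\mathcal Y$ would have at least two components of dimension $\sigma+2$. They would come from pairs on the same component of $\mathcal C_\eta$ and from pairs on different components. We show that there is only one.

For independent $M,M'$, the compatibility condition is

$$\operatorname{tr}(M'F(M))+z\operatorname{tr}M'=\operatorname{tr}(MF(M'))+z'\operatorname{tr}M.\tag{11}$$

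There are three cases.

- Suppose that $M,M'$ are independent and $\operatorname{tr}M\ne0$. Then (11) determines $z'$. This part of $\mathcal Y$ is an affine bundle over an open set of triples $(M,M',z)$. It is irreducible of dimension $(2q+1)+\sigma-(2q-1)=\sigma+2$.
- Suppose that they are independent and $\operatorname{tr}M=0$. Then (11) is still a nontrivial condition, so the dimension is at most $\sigma+1$.
- Suppose that $M'=cM$. Then $cF(M)-F(cM)=(z'-cz)I$. By (10) and $s\ge2$, this confines $(M,c)$ to a set of dimension at most $q$, and it determines $z'$. The dimension is at most $q+1+(\sigma-q)=\sigma+1$.

*Step 3: the trace separates the solutions.* Consider the part of $\mathcal Y$ on which $z=z'$, $M\ne M'$ and $\operatorname{tr}M=\operatorname{tr}M'\ne0$. There $M,M'$ are independent, and (11) reads

$$\operatorname{tr}(M'F(M))=\operatorname{tr}(MF(M')).$$

This does not hold identically on the hyperplane $\operatorname{tr}M=\operatorname{tr}M'$. To see this, take $M'=\delta I$ and $M=\delta P$, where $P\ne I$ is positive definite with trace $s$. As $\delta\to0$, the difference of the two sides tends to $\operatorname{tr}P^{-1}-s>0$.

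This part of $\mathcal Y$ therefore has dimension at most $(2q-2)+1+\sigma-(2q-1)=\sigma$. Its fiber over a generic $\eta$ is finite. Also, $\operatorname{tr}M$ is not identically zero on $\mathcal C_\eta$, since $\operatorname{tr}M(z)\sim-s/z$.

Hence $(z,\operatorname{tr}M)$ is generically injective on the irreducible curve $\mathcal C_\eta$, whose function field is therefore $\mathbb C(z,m)$. By Step 1, this field has degree $\deg\Gamma$ over $\mathbb C(z)$. □

### D. Proof of Theorem 2

For a permutation invariant convex body $P\subset\mathbb R^N$, define

$$V(P)=\frac{(N^2)!}{N!\,\prod_{j<N}j!^2}\int_P\prod_{a<b}(x_a-x_b)^2\,dx .$$

This is a homogeneous polynomial of degree $N^2$ under Minkowski addition. We write $V(Q_1,\dots,Q_{N^2})$ for its polarization.

**Kazarnovskii's theorem** [17, 18]. *For $1\le j\le N^2$, let $f_j$ be a generic linear combination of the matrix entries of a rational representation of $GL_N(\mathbb C)$, and let $Q_j$ be the convex hull of the weights of that representation. Then the $f_j$ have exactly $V(Q_1,\dots,Q_{N^2})$ common zeros in $GL_N(\mathbb C)$.*

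Isolated zeros persist under perturbation, so the same number bounds the isolated zeros of non-generic combinations.

Let $P_\varepsilon$ be the convex hull of the coordinate vectors of $\mathbb R^N$ and their multiples by $-\varepsilon$. Affine functions of $g\in GL_N$ correspond to $P_0$, and affine functions of $(g,g^{-1})$ correspond to $P_1$. We evaluate $V(P_\varepsilon)$ as a binomial determinant, as was done for orthogonal groups in [19].

For $\varepsilon>0$, let $w_\varepsilon(x)$ equal $e^{-x}$ for $x\ge0$ and $e^{x/\varepsilon}$ for $x<0$. Then $-\sum_a\log w_\varepsilon(x_a)$ is the gauge function of $P_\varepsilon$. By homogeneity,

$$(N^2)!\int_{P_\varepsilon}\prod_{a<b}(x_a-x_b)^2dx=\int_{\mathbb R^N}\prod_{a<b}(x_a-x_b)^2\prod_aw_\varepsilon(x_a)\,dx .$$

Andréief's identity then gives, with indices $0\le a,b<N$,

$$V(P_\varepsilon)=\det\left[\int\frac{x^{a+b}}{a!\,b!}\,w_\varepsilon(x)\,dx\right]=\det\left[\binom{a+b}a\big(1+(-1)^{a+b}\varepsilon^{a+b+1}\big)\right].\tag{12}$$

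If $A=\tilde A=0$, then $\Gamma=\{(M,M^{-1})\}$. Taking $N=s$, we get $\deg\Gamma=V(P_1)=D_s$. Lemma 1 gives the claims about $\deg\xi$.

The Gram determinant in (12) is monotone in the weight, and

$$\tfrac12\operatorname{sech}x\le e^{-|x|}\le\operatorname{sech}x .$$

The monic orthogonal polynomials for $\frac12\operatorname{sech}x$ are rescaled Meixner–Pollaczek polynomials, with squared norms $(\pi/2)^{2j+1}j!^2$ [20]. For this weight the determinant is $\prod_{j<s}(\pi/2)^{2j+1}=(\pi/2)^{s^2}$. Doubling the weight multiplies it by $2^s$. □

### E. Proof of Theorem 3

By Lemma 1, it is enough to bound $\deg\Gamma$.

**Upper bound.** Put $N=2s^2+s$ and

$$g=\operatorname{diag}\big(M,\ I+\gamma A\hat M,\ I+\gamma\tilde A\hat M\big).$$

These matrices form an affine space cut out by $N^2-q$ affine equations in $g$. The pair $(M,F(M))$ is an affine function of $(g,g^{-1})$. Hence $\deg\Gamma\le V_q$, where $V_q$ is the polarization with $N^2-q$ copies of $P_0$ and $q$ copies of $P_1$.

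Take $\varepsilon=1/s$ and $\theta=q/N^2$. By convexity, $P_\varepsilon\supset(1-\theta)P_0+\theta\varepsilon P_1$. All mixed terms are nonnegative because they count solutions. Therefore

$$V(P_\varepsilon)\ge\binom{N^2}q(1-\theta)^{N^2-q}\theta^q\varepsilon^qV_q\ge\frac{s^{-q}\,V_q}{N^2+1},$$

where the last step uses that $q$ is a mode of the binomial law. It remains to prove $V(P_\varepsilon)\le e^{O(s^2)}$.

Let $\mathcal P=[\binom{a+b}a]_{a,b<N}$ be the Pascal matrix. It equals $LL^T$, where $L_{ja}=\binom ja$ and $(L^{-1})_{ja}=(-1)^{j-a}\binom ja$. Thus

$$\det\mathcal P=1,\qquad(\mathcal P^{-1})_{aa}=\sum_{j<N}\binom ja^2\le\frac{N^{2a+1}}{a!^2}.$$

Since $\mathcal P_{ab}\le2^{a+b}$, the Cauchy–Schwarz inequality gives $\mathcal P\preceq\operatorname{diag}(2\cdot8^a)$. By (12) and Hadamard's inequality,

$$V(P_\varepsilon)\le\det\big(\mathcal P+\operatorname{diag}(2\cdot8^a\varepsilon^{2a+1})\big)\le\prod_{a\ge0}\Big(1+\frac{y^{2a+1}}{a!^2}\Big),$$

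where $y=\sqrt8\,\varepsilon N\le9s$. Each factor is at most $e^{3y}$. For $a>6y$ we have $y^a/a!\le2^{-a}$, so those factors together contribute at most $e^y$. The product is therefore $e^{O(s^2)}$.

**Lower bound.** We construct complex coefficients for which an affine section of $\Gamma$ has many nondegenerate points. They come from a gradient map of high degree, in the spirit of [21]. Fix integers $\tau\ge1$ and $\ell\ge2$ with $\tau\ell\le s$, and put

$$h=\Big\lceil \frac{\tau s^2}{\tau+2}\Big\rceil .$$

*Step 1: a form with a gradient of high degree.* For $s\times s$ matrices $C_{ij}$, with $i\le\tau$ and $j\le\ell$, define

$$W_i(H)=HC_{i2}HC_{i3}\cdots C_{i\ell}H,\qquad f(H)=\sum_{i=1}^\tau\operatorname{tr}\big(C_{i1}W_i(H)\big).$$

We claim that, for generic $C_{ij}$ with $j\ge2$, the cone $\mathcal B=\{H:W_i(H)=0\text{ for all }i\}$ has codimension at least $h$.

Fix $H$ of rank $\varrho$, with a full rank factorization $H=H_1H_2$. The equation $W_i(H)=0$ says that the product of the $\varrho\times\varrho$ matrices $H_2C_{ij}H_1$, for $2\le j\le\ell$, is zero. These matrices vary freely with the $C_{ij}$.

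Stratify by the ranks $\varrho=\varrho_1\ge\dots\ge\varrho_\ell=0$ of the partial products, starting with the empty one. The $j$-th factor is then restricted in codimension

$$(\varrho_{j-1}-\varrho_j)(\varrho-\varrho_j)\ge\tfrac12\big[(\varrho-\varrho_j)^2-(\varrho-\varrho_{j-1})^2\big].$$

These codimensions sum to at least $\varrho^2/2$. Matrices of rank $\varrho$ have codimension $(s-\varrho)^2$. So the pairs $(H,(C_{ij}))$ with all $W_i(H)=0$ have codimension at least

$$\min_\varrho\Big[(s-\varrho)^2+\frac{\tau\varrho^2}2\Big]\ge\frac{\tau s^2}{\tau+2}.$$

Passing to a generic fiber proves the claim.

Choose an $h$-dimensional subspace $\mathcal V$ that meets $\mathcal B$ only at $0$. As the $C_{i1}$ vary, the forms $f|_{\mathcal V}$ make up a linear system without base points on $\mathbb P(\mathcal V)$. By Bertini's theorem, a generic member is nonsingular, so its gradient vanishes only at $0$. By Bézout's theorem, the equation

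$$d(f|_{\mathcal V})(H)=\lambda\tag{13}$$

has $(\ell-1)^h$ nondegenerate solutions $H\in\mathcal V$ for generic $\lambda\in\mathcal V^*$.

*Step 2: embedding the form in $F$.* Let $\mathbf C$ be an $s^2\times s^2$ matrix of $s\times s$ blocks, and label $\tau\ell$ of its block indices by the pairs $(i,j)$. Put $C_{ij}$ in position $((i,j),(i,j+1))$, with $j$ taken modulo $\ell$, and zeros elsewhere. Then $\operatorname{tr}(\mathbf C\hat H)^d=0$ unless $\ell$ divides $d$. Hence, locally uniformly in $H$,

$$\log\det(I+\delta\mathbf C\hat H)=(-1)^{\ell-1}\delta^\ell f(H)+O(\delta^{2\ell}).$$

For small $\delta,\rho\ne0$ such that $\rho$ is not an eigenvalue of $\delta\mathbf C$, take

$$\tilde A=0,\qquad\gamma A=(\rho I-\delta\mathbf C)^{-1}\delta\mathbf C,\qquad M=I+\rho H .$$

Then $I+\gamma A\hat M=\rho(\rho I-\delta\mathbf C)^{-1}(I+\delta\mathbf C\hat H)$. Differentiating the logarithm of its determinant, with gradients taken for the trace form, gives

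$$-\gamma\rho\,\big(F(M)-\operatorname{Tr}_1A\big)=\nabla_H\log\det(I+\delta\mathbf C\hat H)-\gamma\rho M^{-1}.$$

Impose on $(M,Y)\in\Gamma$ the $q$ affine equations

$$M-I\in\mathcal V,\qquad(-\delta)^{-\ell}\gamma\rho\operatorname{tr}\big[H'(Y-\operatorname{Tr}_1A)\big]=\lambda(H')\quad\text{for all }H'\in\mathcal V .$$

In the variable $H$, this system converges locally uniformly to (13) when first $\rho\to0$ and then $\delta\to0$. For suitable $\delta$ and $\rho$, it therefore has at least $(\ell-1)^h$ nondegenerate solutions.

*Step 3: passing to Hermitian coefficients.* Keep these affine equations fixed and let the complex pair $(A,\tilde A)$ in $\Gamma$ vary. The pairs that give at least $(\ell-1)^h$ nondegenerate solutions form a constructible set, which is nonempty and open in the Euclidean topology. It thus contains a nonempty Zariski open set, and hence almost every Hermitian pair. For those pairs, $\deg\Gamma\ge(\ell-1)^h$.

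Finally, take $\tau=\lceil\log s\rceil$ and $\ell=\lfloor s/\tau\rfloor$. For large $s$ we have $\ell-1\ge s/(2\log s)$ and $h\ge s^2-2s^2/\tau$, so

$$\deg\Gamma\ge(\ell-1)^{s^2}s^{-2s^2/\tau}\ge\Big(\frac{s}{2e^2\log s}\Big)^{s^2}.$$

Decreasing $c$ covers the finitely many remaining values of $s$. □
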